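# Optimal Hard-Routed Attention Atlases Need Not Use the Fisher Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A curvature atlas routes each class to one of $H$ attention heads, which computes the class's key linearly from its mean parameter. Rubacher (2026) counts $\epsilon^{-k}$ heads for accuracy $\epsilon$ in a $k$-dimensional exponential family. We ask how far this count can be lowered, for fixed $k$, class means in a ball that avoids the origin, hard routing by class, and free class biases.

For every regular minimal family whose sufficient statistic has finite range or takes values in $\mathbb N^k$, the optimal count is $\epsilon^{-(k+1)/2}$ with symmetric metrics and $\epsilon^{-k/2}$ with arbitrary affine keys, up to a factor $\log^k(1/\epsilon)$. The lower bounds follow from a volume estimate in terms of the Amari–Chentsov tensor that holds uniformly over all heads.

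Continuous families can be cheaper. For the covariance of a centered Gaussian in even dimension $p$, the optimal exponent is $p^2/4$. It is attained by indefinite metrics built from symplectic forms, whereas atlases of Fisher metrics need exponent $p(p+1)/4$. For von Mises–Fisher observations, the exponent is $1$ in every dimension $k\ge2$.

## 1. Introduction

In a Gaussian channel with constant-modulus symbols, one softmax head whose metric is the noise precision recovers the Bayes posterior from long prompts (Kunde et al., 2025). Rubacher (2026) showed that a single metric on mean parameters is exact only when the dual potential $A^*$ is quadratic. For other exponential families, that paper proposes a *curvature atlas*: cover the class means by a net, place the Fisher metric at each net point, and route each class to a nearby head. Its Proposition 4 counts $O(\epsilon^{-k})$ heads, leaving aside a Taylor remainder that does not shrink with $H$. Its Appendix A attributes the count to the metric entropy of the set of means.

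This leaves two questions: (i) how many heads are necessary, and (ii) is the Fisher metric the right one to put in each head? We determine the exponent in (i) for all finite and count-valued families and for several continuous ones. The answer to (ii) is sometimes no.

The difficulty is that routing need not be local. A head serves every mean at which its linear map is close to the natural parameter, and this set may be long, thin and curved. However, a chart can stay accurate far along some directions only if it is thin in the directions into which the natural parameter bends. The third derivative of $A^*$ says how many thin directions are needed. In discrete families there must be one for each long direction. In the covariance family fewer suffice, and symplectic charts take advantage of this.

**Contributions.** All results concern the hard-routed model of Section 2, with the family fixed and $\epsilon\to0$.

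- **Smaller Atlases.** Every regular minimal family has an atlas of $O(\epsilon^{-(k+1)/2})$ positive definite metrics, with no error floor. Each is a rank-one correction of a Fisher metric (Theorem 1).
- **A Lower Bound from Skewness.** An algebraic invariant of $\nabla^3A^*$ bounds the head count from below, with no restriction on weight sizes or on the shapes of routing regions (Theorem 2).
- **Sharp Exponents for Discrete Families.** The two exponents agree for every regular minimal family with finite support or support in $\mathbb N^k$. This includes Poisson, Bernoulli, categorical and Ising models (Theorem 3).
- **A Gap Between Fisher and Optimal Metrics.** For Gaussian covariances in even dimension, we find the optimal exponent and show that Fisher atlases miss it (Theorem 4).

The table lists exponents $\gamma$ for which the optimal count is $\epsilon^{-\gamma}$ up to logarithms. The metric-entropy exponent is $k$ in every row.

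| Family | Arbitrary affine keys | Symmetric metrics |
|---|---|---|
| Finite support, or support in $\mathbb N^k$ | $k/2$ | $(k+1)/2$ |
| $k$ independent exponentials | $k/2$ | $\lceil k/2\rceil$ |
| Covariance, $p$ even, $k=p(p+1)/2$ | $p^2/4$ | $p^2/4$ |
| Von Mises–Fisher, $k\ge2$ | $1$ | $1$ |

## 2. Setup

### 2.1. Exponential Families

The sufficient statistic $T\in\mathbb R^k$ has law $e^{\eta^\top t-A(\eta)}\nu(dt)$. We always assume that the family is regular and minimal. The mean space $\mathcal M$ is then open and convex, and $A^*$ is real-analytic on it (Brown, 1986). Write

$$\eta(\mu)=\nabla A^*(\mu),\qquad G(\mu)=\nabla^2A^*(\mu),\qquad \Gamma_\mu=\nabla^3A^*(\mu).$$

Here $G$ is the Fisher metric. Up to sign, $\Gamma_\mu$ is the Amari–Chentsov, or skewness, tensor (Amari and Nagaoka, 2000). Differentiating $G=(\nabla^2A)^{-1}$ gives

$$\Gamma_\mu(v,v,v)=-\mathbb E\big[(\xi^\top(T-\mu))^3\big],\qquad \xi=G(\mu)v. \tag{1}$$

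Class means lie in a closed ball $K\subset\mathcal M$ of positive radius, with $0\notin K$. Constants $c,C>0$ may depend on the family and on $K$, but never on $\epsilon$ or on the atlas.

### 2.2. Hard-Routed Atlases

An atlas consists of heads $(W_h,a_h)_{h\le H}$, a measurable routing map $h:K\to\{1,\dots,H\}$, and a measurable bias $b:K\to\mathbb R$. Given class means $\mu_x$, a prior $P_X$ and a query statistic $t$, it outputs

$$\hat P(x|t)\propto P_X(x)\exp\big(t^\top\kappa(\mu_x)+b(\mu_x)\big),\qquad \kappa(\mu)=W_{h(\mu)}\mu+a_{h(\mu)}. \tag{2}$$

We distinguish three types.

- An **affine atlas** has arbitrary matrices $W_h$ and offsets $a_h$.
- A **metric atlas** has symmetric, possibly indefinite, $W_h$ and $a_h=0$.
- A **Fisher atlas** has $W_h=G(\mu_h)$ with $\mu_h\in K$, and arbitrary $a_h$.

Metric atlases have the bilinear-plus-bias form of Rubacher (2026, Remark 1 and Appendix B.6). That paper ties the bias to the metric, as $-\frac12\mu^\top W_h\mu$. Our lower bounds allow any bias, including that one. Our constructions use the Bayes bias $-A(\eta(\mu))$.

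To define the error, draw two equiprobable classes with independent uniform means in $K$, and draw $T$ from the resulting model. The error is $\mathbb E\|\hat P(\cdot|T)-P(\cdot|T)\|_{TV}$, where $P$ is the Bayes posterior. Let $H_{\rm aff}(\epsilon)$, $H_{\rm met}(\epsilon)$ and $H_{\rm Fish}(\epsilon)$ be the least numbers of heads that give error at most $\epsilon$. The first is at most each of the other two.

A head count *has exponent* $\gamma$ if, for all small $\epsilon$,

$$\frac{c\,\epsilon^{-\gamma}}{\log^k(1/\epsilon)}\le H(\epsilon)\le C\epsilon^{-\gamma}.$$

### 2.3. From Posteriors to Keys

**Lemma 1** (Posterior error and key error).

*(a) Suppose $\|\eta(\mu)-\kappa(\mu)-a_0\|\le\epsilon$ on $K$ for some vector $a_0$, and set $b=-A\circ\eta$. For every finite list of classes, every prior and every $t$,*

$$\mathrm{KL}(P\|\hat P)\le\tfrac12\epsilon^2\|t\|^2,\qquad \|P-\hat P\|_{TV}\le\tfrac12\epsilon\|t\|.$$

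*In particular, the error is at most $C\epsilon$.*

*(b) If an atlas has error at most $\epsilon$, there is a vector $a_0$ with*

$$\int_K\min\{1,\|\eta(\mu)-\kappa(\mu)-a_0\|\}\,d\mu\le C\epsilon.$$

*Proof.* (a) The term $t^\top a_0$ cancels in the softmax. What remains is a logit perturbation $\Delta$ with $|\Delta|\le\epsilon\|t\|$, and $\mathrm{KL}(P\|\hat P)=\log\mathbb E_Pe^\Delta-\mathbb E_P\Delta$. Apply Hoeffding's lemma and then Pinsker's inequality.

(b) By minimality, there is a compact set $\mathcal T_0$ on which $\nu$ is not carried by a hyperplane. On $\mathcal T_0$, the Bayes log-odds are bounded and the query density with respect to $\nu$ is bounded below, uniformly over means in $K$.

Put $f=\eta-\kappa$. The log-odds error is an affine function $t^\top d+d_0$, with $d=f(\mu_2)-f(\mu_1)$. Given the two means, the expected error is therefore at least

$$c\int_{\mathcal T_0}\min\{1,|t^\top d+d_0|\}\,\nu(dt)\ge c'\min\{1,\|d\|\}.$$

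The last inequality holds for unit vectors $(d,d_0)$ by compactness. It extends to all vectors because $\min\{1,rx\}\ge\min\{1,r\}\min\{1,x\}$ for $r,x\ge0$. Fix $\mu_2$ with conditional error at most $\epsilon$, and take $a_0=f(\mu_2)$. $\square$

All our constructions go through part (a), so they are accurate for any number of classes. All our lower bounds use only the average two-class error.

## 3. Atlases with Fewer Heads

**Theorem 1** (General upper bounds). *For every regular minimal family,*

$$H_{\rm Fish}(\epsilon)=O(\epsilon^{-k/2}),\qquad H_{\rm met}(\epsilon)=O(\epsilon^{-(k+1)/2}).$$

*The metrics in the second bound can be taken positive definite.*

*Proof.* Partition $K$ into $O(\epsilon^{-k/2})$ cells of diameter at most $\sqrt\epsilon$. The tangent map of $\eta$ at a point of a cell has error $O(\epsilon)$ on that cell. Lemma 1(a) gives the first bound.

For the second, put

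$$g(\mu)=G(\mu)\mu-\eta(\mu)+a_0.$$

Since $K$ is strictly separated from the origin, we can choose $a_0$ so that $g(\mu)^\top\mu\le-1$ on $K$. Define

$$W(\mu)=G(\mu)-\frac{g(\mu)g(\mu)^\top}{g(\mu)^\top\mu}\succ0.$$

This is the symmetric rank-one secant update (Nocedal and Wright, 2006), and it satisfies $W(\mu)\mu=\eta(\mu)-a_0$. For $\mu'=\mu+v\in K$, Taylor's theorem gives

$$\eta(\mu')-a_0-W(\mu)\mu'=\frac{g(\mu)^\top v}{g(\mu)^\top\mu}\,g(\mu)+O(\|v\|^2). \tag{3}$$

In each cell, pick a point $\bar\mu$ and cut the cell into $O(\epsilon^{-1/2})$ slabs on which $g(\bar\mu)^\top\mu$ varies by at most $\epsilon$. Since $g$ is Lipschitz, any $\mu,\mu'$ in one slab satisfy $|g(\mu)^\top v|=O(\epsilon)$. By (3), one head per slab suffices. $\square$

## 4. Geometry: From Skewness to Lower Bounds

### 4.1. The Deficiency of a Cubic Form

For a symmetric trilinear form $\Gamma$ on a real vector space, define its *deficiency* by

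$$\delta(\Gamma)=\max_U\Big(\dim U-\dim\operatorname{span}\{\Gamma(u,u,\cdot):u\in U\}\Big),$$

where $U$ ranges over linear subspaces. The deficiency is nonnegative and invariant under linear changes of coordinates. It measures how much squaring can shrink a subspace.

**Lemma 2** (Singular directions bound the deficiency). *The deficiency is at most the dimension of the complex cone $\{v:\Gamma(v,v,\cdot)=0\}$.*

*Proof.* If the span associated with $U$ has dimension $d$, then $\Gamma(u,u,\cdot)=0$ amounts to $d$ homogeneous equations on the complexification of $U$. Their solution cone has dimension at least $\dim U-d$. $\square$

We call $\Gamma$ *nonsingular* if this cone is $\{0\}$. Nonsingular forms have deficiency zero.

### 4.2. Replacing a Chart by an Ellipsoid

The next lemma replaces the region served by one head with an ellipsoid whose volume is no smaller, up to logarithms. It uses the following finiteness theorem.

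Sets defined by first-order formulas from polynomials and from analytic functions restricted to compact boxes form an o-minimal structure, $\mathbb R_{\rm an}$ (van den Dries, 1986). In any definable family of sets, the number of connected components is bounded uniformly in the parameters, which may range over an unbounded set (van den Dries, 1998, Chapter 3).

**Lemma 3** (Ellipsoid of a chart). *Let $O\subset K$ be an open ball, let $0<\epsilon\le\frac12$, and let $W,a$ be arbitrary. Suppose that*

$$Z=\{\mu\in O:\|\eta(\mu)-W\mu-a\|<\epsilon\}$$

*is nonempty. There are a point $\mu\in Z$ and a centered ellipsoid $B$ inside the unit ball such that, with $M=G(\mu)-W$:*

1. *$\operatorname{vol}Z\le C\log^k(1/\epsilon)\operatorname{vol}B$.*
2. *$\|Mv\|\le\epsilon$ for all $v\in B$.*
3. *If $v\in B$, $\tau\in[\epsilon,1]$, and $y,z$ are unit vectors with $\|M^\top y\|,\|Mz\|\le\tau$, then $|\Gamma_\mu(v,y,z)|\le4\tau$.*

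*Proof.* Regard $M$ as a function of $\mu$. For $\sigma=2^j\epsilon$ with $0\le j\le\lceil\log_2(1/\epsilon)\rceil$, set

$$N=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad R_\sigma=\sigma(N-\mathrm i\sigma I)^{-1}.$$

Since $N$ is real symmetric, $\|R_\sigma\|\le1$.

Let $\Psi(\mu)$ list the coordinates of $\mu$, the coordinates of $(\eta(\mu)-W\mu-a)/\epsilon$, and the real and imaginary parts of the entries of every $R_\sigma$. There are $O(\log(1/\epsilon))$ coordinates, and each is bounded by $C$ on $Z$.

Let $\Psi_I$ consist of any $k$ of these coordinates. Its fibers belong to one of finitely many definable families, whose parameters are $O,W,a,\epsilon$, the target point, and at most $k$ values of $\sigma$. Hence each fiber has at most $C$ isolated points. A point with nonzero Jacobian is isolated in its fiber, so the change-of-variables formula gives

$$\int_Z|\det D\Psi_I|\,d\mu\le C.$$

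By the Cauchy–Binet formula,

$$\int_Z\sqrt{\det(D\Psi^\top D\Psi)}\,d\mu\le\sum_I\int_Z|\det D\Psi_I|\,d\mu\le C\log^k(1/\epsilon).$$

Choose $\mu\in Z$ at which the first integrand is at most its average, and put

$$B=\{v:\|D\Psi(\mu)v\|\le1\}.$$

The volume of $B$ is a constant divided by that integrand, which proves (1). The first two groups of coordinates of $\Psi$ show that $B$ lies in the unit ball and that (2) holds.

For (3), choose $\sigma\in[\tau,2\tau]$ from the list. Differentiating the inverse gives

$$\partial_vN=-\sigma^{-1}(N-\mathrm i\sigma I)(\partial_vR_\sigma)(N-\mathrm i\sigma I),$$

and $\|\partial_vR_\sigma\|\le1$ for $v\in B$. Evaluate this identity between the vectors $(y,0)$ and $(0,z)$. The left side becomes $\Gamma_\mu(v,y,z)$. The matrix $N-\mathrm i\sigma I$ sends each of the two vectors to one of norm at most $\sqrt2\sigma$. So the right side has modulus at most $2\sigma\le4\tau$. $\square$

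### 4.3. The Lower Bound

Softmax determines keys only up to a common shift $a_0$, which may be large and may depend on $\epsilon$. To treat all shifts together, define, for nonzero $(\alpha,\beta)\in\mathbb R^k\times\mathbb R$,

$$g_{\alpha,\beta}(\mu)=\beta\big(G(\mu)\mu-\eta(\mu)\big)+\alpha.$$

**Theorem 2** (Skewness lower bound). *Let $\delta$ be an integer with $0\le\delta\le k-1$. The following hold for all small $\epsilon$.*

*(a) If $\delta(\Gamma_\mu)\le\delta$ at some interior point $\mu$ of $K$, then*

$$H_{\rm aff}(\epsilon)\ge c\,\epsilon^{-(k-\delta)/2}/\log^k(1/\epsilon).$$

*(b) Suppose that for each nonzero $(\alpha,\beta)$ there is an interior point $\mu$ of $K$ at which $g=g_{\alpha,\beta}(\mu)$ is nonzero and the restriction of $\Gamma_\mu$ to $g^\perp$ has deficiency at most $\delta$. Then*

$$H_{\rm met}(\epsilon)\ge c\,\epsilon^{-(k+1-\delta)/2}/\log^k(1/\epsilon).$$

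*Proof.* **(a)** At the given point, $\Gamma_\mu(u,u,y)$ cannot vanish for all $u\in U$ and $y\in Y$ when $\dim U+\dim Y>k+\delta$. Otherwise the span associated with $U$ would annihilate $Y$, and the deficiency would exceed $\delta$.

By continuity and compactness of Grassmannians, there is therefore an open ball $O\subset K$ on which

$$\max_{\substack{u\in U,\ y\in Y\\ \|u\|=\|y\|=1}}|\Gamma_\mu(u,u,y)|\ge c\qquad\text{whenever }\dim U+\dim Y>k+\delta. \tag{4}$$

Fix $W,a$ and apply Lemma 3. Let $1\ge\rho_1\ge\dots\ge\rho_k$ be the semi-axes of $B$, and let $U_i$ be the span of the first $i$ axes. We claim that

$$\rho_i\rho_l\le C\epsilon\qquad\text{if }i\le l\text{ and }i+l=k+\delta+1. \tag{5}$$

This is immediate if $\rho_l<\epsilon$. Otherwise put $\tau=\epsilon/\rho_l\in[\epsilon,1]$. By property (2) of Lemma 3, $\|Mz\|\le\tau\|z\|$ on $U_l$, so $M$ has at least $l$ singular values at most $\tau$. Hence $\|M^\top y\|\le\tau\|y\|$ on some $l$-dimensional space $Y$.

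For unit vectors $u\in U_i$ and $y\in Y$, apply property (3) with $v=\rho_iu$ and $z=u$. It gives

$$\rho_i|\Gamma_\mu(u,u,y)|\le4\epsilon/\rho_l.$$

Together with (4), this proves (5).

The map $i\mapsto k+\delta+1-i$ permutes $\{\delta+1,\dots,k\}$. Multiplying (5) over these indices, and using $\rho_i\le1$ for the others, gives $\operatorname{vol}B\le C\epsilon^{(k-\delta)/2}$. Thus, uniformly in $W$ and $a$,

$$\operatorname{vol}Z\le C\epsilon^{(k-\delta)/2}\log^k(1/\epsilon). \tag{6}$$

Now take an atlas with error at most $\epsilon$. By Lemma 1(b) and Markov's inequality, $\|\eta-\kappa-a_0\|<C'\epsilon$ on at least half of $O$. This half is covered by $H$ sets of the form $Z$, with tolerance $C'\epsilon$. Inequality (6) gives the result.

**(b)** The sets $Z$ now have symmetric $W$ and a common offset $a=a_0$. Put

$$(\alpha,\beta)=\frac{(a_0,1)}{\sqrt{1+\|a_0\|^2}}.$$

By the hypothesis and compactness of the unit sphere, there is a fixed finite list of open balls in $K$ with the following property. For every unit $(\alpha,\beta)$, throughout one ball $O$ of the list, $g=g_{\alpha,\beta}(\mu)$ has norm at least $c$, and (4) holds for subspaces of $g^\perp$ with $k-1$ in place of $k$.

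Apply Lemma 3 on this ball. At the resulting point, let $e=\eta(\mu)-W\mu-a_0$. Then $g=\beta(M\mu-e)$. Since $M$ is symmetric, every $v\in B$ satisfies

$$|g^\top v|\le\|\mu\|\,\|Mv\|+\|e\|\,\|v\|\le C\epsilon.$$

The central section of an ellipsoid is the largest among parallel sections, so

$$\operatorname{vol}B\le C\epsilon\operatorname{vol}_{k-1}(B\cap g^\perp).$$

Repeat the proof of (5) for the axes of $B\cap g^\perp$. Symmetry of $M$ lets us take $Y=U_l$, which lies in $g^\perp$. We obtain $\operatorname{vol}_{k-1}(B\cap g^\perp)\le C\epsilon^{(k-1-\delta)/2}$, and we conclude as in (a). $\square$

**Corollary 1** (A quantitative quadratic boundary). *If $A^*$ is not quadratic, then $H_{\rm aff}(\epsilon)\ge c\,\epsilon^{-1/2}/\log^k(1/\epsilon)$ for small $\epsilon$. Each of $0,\frac12,1,\dots,\frac k2$ is the exponent of $H_{\rm aff}$ for some $k$-dimensional family.*

*Proof.* By analyticity, $\Gamma_\mu\ne0$ at some interior point of $K$, and there $\delta(\Gamma_\mu)\le k-1$.

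For the second claim, take $j$ Poisson coordinates and $k-j$ unit-variance Gaussian coordinates, all independent. Lemma 2 gives $\delta\le k-j$. Tangent charts that subdivide only the Poisson coordinates give the upper bound $O(\epsilon^{-j/2})$. $\square$

## 5. Sharp Exponents for Discrete Families

Close to a vertex of its support, a discrete family resembles $k$ independent rare events. Its skewness can be computed there, and analyticity carries the conclusion to every ball $K$.

Call a pair $(\Gamma,g)$ *degenerate* if some nonzero complex $v$ satisfies

$$g^\top v=0,\qquad \Gamma(v,v,\cdot)\wedge g=0.$$

For a nondegenerate pair, $g\ne0$ and the restriction of $\Gamma$ to $g^\perp$ is nonsingular.

**Theorem 3** (Finite and count-valued families). *Suppose that the family is regular and minimal, and that the support of $T$ is finite or contained in $\mathbb N^k$. Then $H_{\rm aff}$ has exponent $k/2$ and $H_{\rm met}$ has exponent $(k+1)/2$.*

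*Proof.* The upper bounds are Theorem 1. By Lemma 2 and Theorem 2, it remains to find a point inside $K$ where $\Gamma_\mu$ is nonsingular and, for each nonzero $(\alpha,\beta)$, a point where $(\Gamma_\mu,g_{\alpha,\beta}(\mu))$ is nondegenerate.

**Step 1: The Points May Lie Anywhere in $\mathcal M$.** Singularity and degeneracy each assert that a system of homogeneous equations has a nonzero complex solution. By projective elimination, each is defined by polynomial equations in the coefficients. The bad means thus form the common zero set of analytic functions on the connected set $\mathcal M$. Such a set is either all of $\mathcal M$ or nowhere dense.

**Step 2: Approaching a Vertex.** Choose $\omega$ with positive entries so that $t\mapsto\omega^\top t$ is injective on the support. Order the support by this function. Only finitely many points lie below any given level.

Let $t_0$ be the first point. For $1\le j\le k$, let $t_j$ be the first point outside the affine span of $t_0,\dots,t_{j-1}$. Write

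$$T-t_0=\sum_{j=1}^kz_j(t_j-t_0).$$

The coordinate $z_j$ vanishes at all support points before $t_j$. At $t_j$, the vector $z$ is the $j$th standard basis vector.

Fix a natural parameter $\eta_0$, put $\eta=\eta_0-s\omega$, and let $s\to\infty$. This stays in the natural domain because $\omega^\top t$ is bounded below on the support. With $w_j=P_\eta(t_j)$, both $w_1$ and the ratios $w_{j+1}/w_j$ are $O(e^{-cs})$. Every point $t$ after $t_j$ satisfies

$$P_\eta(t)\le Ce^{-cs}w_jP_{\eta_0}(t).$$

Since $P_{\eta_0}$ has all moments, a monomial in $z$ whose largest index is $j$ has expectation

$$w_j\big(\mathbf 1\{\text{the monomial is a power of }z_j\}+O(e^{-cs})\big). \tag{7}$$

The same formula holds for second and third central moments, because the correction terms are $O(w_jw_1)$.

**Step 3: The Limiting Cubic.** With $\xi=Gv$, use the linear coordinates

$$u_j=w_j^{1/3}\,\xi^\top(t_j-t_0).$$

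By (1) and (7), the cubic $\Gamma_\mu(v,v,v)$ converges in these coordinates to $-\sum_ju_j^3$. This limit is nonsingular, and nonsingularity is an open condition. So $\Gamma_\mu$ is nonsingular for large $s$.

**Step 4: The Limiting Hyperplane.** Fix $(\alpha,\beta)\ne0$. Write $t_0=\sum_j\theta_j(t_j-t_0)$, and put $\zeta_i=(\alpha-\beta\eta)^\top(t_i-t_0)=O(s)$. Since $G^{-1}=\operatorname{Cov}(T)$,

$$g_{\alpha,\beta}^\top v=\sum_j\ell_jw_j^{-1/3}u_j,\qquad \ell_j=\beta(\theta_j+\mathbb Ez_j)+\sum_i\zeta_i\operatorname{Cov}(z_i,z_j).$$

By (7), one of the coefficients $\ell_jw_j^{-1/3}$ dominates all the others:

- If $\beta\ne0$ and $\theta\ne0$, then $\ell_j=\beta\theta_j+O(sw_j)$. The last index with $\theta_j\ne0$ dominates.
- If $\beta\ne0$ and $\theta=0$, then $\ell_j\sim\beta s\,w_j\,\omega^\top(t_j-t_0)$. The index $1$ dominates.
- If $\beta=0$, then $\zeta$ is a constant nonzero vector. Let $i$ be its first nonzero index. We have $\ell_i\sim\zeta_iw_i$ and $\ell_j=O(w_{\max(i,j)})$, so the index $i$ dominates.

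After rescaling the linear form, the pair therefore converges to $(-\sum_ju_j^3,\ u_i)$ for some $i$. This pair is nondegenerate. Nondegeneracy is open and is unaffected by rescaling or changing coordinates, so it holds for large $s$. $\square$

## 6. Beyond Fisher Metrics

Some continuous families admit charts that are exact along curved submanifolds. Suppose that

$$\eta(\mu)=W_{P(\mu)}\,\mu\qquad\text{on }K, \tag{8}$$

where $P:K\to\mathbb R^m$ is continuous and $P\mapsto W_P$ is a polynomial map into symmetric matrices. Rounding $P(\mu)$ to a grid of mesh $\epsilon$ gives key error $O(\epsilon)$. Hence $H_{\rm met}(\epsilon)=O(\epsilon^{-m})$.

### 6.1. Gaussian Covariances

Let $Y\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, and let $T=YY^\top$. We work in the space $\mathrm{Sym}_p$ of real symmetric matrices with the trace inner product, so $k=p(p+1)/2$. Here $\mu=\Sigma$, and

$$\eta=-\tfrac12\Sigma^{-1},\qquad G(\Sigma)X=\tfrac12\Sigma^{-1}X\Sigma^{-1},\qquad \Gamma_\Sigma(X,X,X)=-\operatorname{tr}\big[(\Sigma^{-1}X)^3\big].$$

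After a linear change of variables, the cubic is $\operatorname{tr}X^3$, whose squaring map is $X\mapsto X^2$.

**Lemma 4** (Squares of a matrix subspace). *For every subspace $U\subset\mathrm{Sym}_p$,*

$$\dim\operatorname{span}\{X^2:X\in U\}\ge\dim U-\lfloor p/2\rfloor.$$

*Proof.* Choose $D\in U$ so that $D^2$ has as many distinct nonzero eigenvalues as possible. By polarization, the span contains $DX+XD$ for every $X\in U$. It therefore suffices to show that

$$U_0=\{X\in U:DX+XD=0\}$$

has dimension at most $p/2$.

Each $X\in U_0$ commutes with $D^2$, and $(D+sX)^2=D^2+s^2X^2$. Taking $s$ small and nonzero, the choice of $D$ forces $X^2$ to vanish on $\ker D$ and to be scalar on every other eigenspace $E$ of $D^2$. Thus $X$ vanishes on $\ker D$, and $X|_E$ is either zero or invertible.

Split $E=E_+\oplus E_-$ according to the sign of $D$. Anticommutation means that $X$ maps each summand into the other. Fix a nonzero vector $e$ in the larger summand. The linear map $X|_E\mapsto Xe$ is injective, and it takes values in the smaller summand. So the restrictions to $E$ form a space of dimension at most $\frac12\dim E$. Summing over $E$ completes the proof. $\square$

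**Theorem 4** (Symplectic charts are optimal; Fisher charts are not). *For the covariance family with $p$ even, $H_{\rm aff}$ and $H_{\rm met}$ have exponent $p^2/4$, while*

$$H_{\rm Fish}(\epsilon)=\Theta\big(\epsilon^{-p(p+1)/4}\big).$$

*Proof.* **Step 1: Lower Bound.** Lemma 4 gives $\delta(\Gamma_\Sigma)\le p/2$. Theorem 2(a) then gives the exponent $(k-p/2)/2=p^2/4$.

**Step 2: Construction.** Write $p=2n$, and set

$$J=\begin{pmatrix}0&-I_n\\I_n&0\end{pmatrix},\qquad \tilde X=J^\top XJ.$$

The map $X\mapsto\tilde X$ is an involution that preserves products and positive definiteness. The equation

$$P\tilde\Sigma P=\Sigma^{-1} \tag{9}$$

has exactly one positive definite solution,

$$P=\tilde\Sigma^{-1/2}\big(\tilde\Sigma^{1/2}\Sigma^{-1}\tilde\Sigma^{1/2}\big)^{1/2}\tilde\Sigma^{-1/2}.$$

Applying the involution to (9) gives $\tilde P\Sigma\tilde P=\tilde\Sigma^{-1}$. Inverting and rearranging shows that $\tilde P$ also solves (9). Hence $\tilde P=P$, which means that $P$ commutes with $J$. Symmetric matrices that commute with $J$ are the real forms of Hermitian $n\times n$ matrices, so they form a space of dimension $n^2$.

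For $P$ in this space, $\Omega=JP$ is skew-symmetric. Therefore

$$W_PX=-\tfrac12\Omega^\top X\Omega=-\tfrac12P\tilde XP$$

is a self-adjoint operator on $\mathrm{Sym}_p$. Equation (9) says that $\eta(\Sigma)=W_{P(\Sigma)}\Sigma$. This is (8) with $m=n^2=p^2/4$.

**Step 3: Fisher Charts.** Theorem 1 gives the upper bound $O(\epsilon^{-k/2})$. For the lower bound, Lemma 1(b) reduces the task to showing that each Fisher head, with any offset, is $\epsilon$-accurate on a set of volume $O(\epsilon^{k/2})$.

For a head based at $\Sigma_h\in K$, substitute

$$S=\Sigma_h^{-1/2}\Sigma\,\Sigma_h^{-1/2},\qquad X=S^{1/2}-S^{-1/2}.$$

This is a diffeomorphism. On $K$, its image is bounded and its Jacobian is bounded above and below, uniformly in $\Sigma_h$. Since $S+S^{-1}=X^2+2I$, accuracy implies $\|X^2-Q\|\le C\epsilon$ for a fixed $Q\in\mathrm{Sym}_p$.

It suffices to bound the probability of this event when $X$ is standard Gaussian in $\mathrm{Sym}_p$. Let $V$ be an independent copy, with eigenvalues $\lambda_1,\dots,\lambda_p$. The quadratic form $X\mapsto\operatorname{tr}(VX^2)$ has eigenvalues $(\lambda_i+\lambda_j)/2$ for $i\le j$. Taking the Gaussian integral over $X$ first gives

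$$\begin{aligned}\Pr\big(\|X^2-Q\|\le C\epsilon\big)&\le C'\,\mathbb E\,e^{-\|X^2-Q\|^2/(2\epsilon^2)}\\&=C'\,\mathbb E\,e^{\mathrm i\operatorname{tr}(V(X^2-Q))/\epsilon}\\&\le C'\epsilon^{k/2}\,\mathbb E\prod_{i\le j}|\lambda_i+\lambda_j|^{-1/2}.\end{aligned}$$

We show that the last expectation is finite. The eigenvalue density is proportional to $e^{-\|\lambda\|^2/2}\prod_{i<j}|\lambda_i-\lambda_j|$. For even $p$, Schur's (1911) identity states that

$$\prod_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}=\operatorname{Pf}\Big(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\Big)_{i,j}.$$

Expand the Pfaffian over perfect matchings, use subadditivity of the square root, and absorb the factors $|\lambda_i-\lambda_j|^{1/2}$ into the Gaussian. The integrand is then at most

$$Ce^{-\|\lambda\|^2/4}\sum_{\text{matchings }\pi}\ \prod_{\{i,j\}\in\pi}|\lambda_i\lambda_j(\lambda_i+\lambda_j)|^{-1/2}.$$

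Each two-variable factor is homogeneous of degree $-3/2$ and has inverse-square-root singularities along three distinct lines. It is therefore integrable against a Gaussian on $\mathbb R^2$. Different pairs in a matching involve disjoint variables, so the expectation is finite. $\square$

**Interpretation.** For $p=2$, the construction is the identity $\Sigma^{-1}=\operatorname{adj}(\Sigma)/\det\Sigma$. The adjugate is linear, so it is enough to route by the determinant. For every even $p$, the metrics $W_P$ with $P\succ0$ are indefinite: their quadratic form is negative where $\tilde X=X$ and positive where $\tilde X=-X$. They save a factor of order $\epsilon^{-p/4}$ over every Fisher atlas.

### 6.2. Directions and Waiting Times

**Proposition 1** (Two further exponents).

*(a) For the von Mises–Fisher family on the unit sphere of $\mathbb R^k$, with $k\ge2$, both $H_{\rm aff}$ and $H_{\rm met}$ have exponent $1$.*

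*(b) For $k$ independent exponential variables, $H_{\rm aff}$ has exponent $k/2$ and $H_{\rm met}$ has exponent $\lceil k/2\rceil$.*

*Proof.* (a) By rotational symmetry, $A^*(\mu)=\phi(r)$ and $\eta=f(r)\mu$, where $r=\|\mu\|$ and $f=\phi'/r$. This is (8) with $m=1$.

Split a vector into its radial part $u_1$ and its transverse part $u_\perp$. Then

$$\Gamma_\mu(u,u,\cdot)=\big(\phi'''u_1^2+f'\|u_\perp\|^2,\ \ 2f'u_1u_\perp\big).$$

Since $\phi'\to\infty$ as $r\to1$, neither of the analytic functions $\phi'''$ and $f'$ vanishes identically. Choose an interior point of $K$ where both are nonzero. There the displayed map has no nonzero real root, and its image spans $\mathbb R^k$. Hence $\delta\le k-2$, and Theorem 2(a) gives exponent at least $1$.

(b) Here $\eta_i=-1/\mu_i$ and $\Gamma_\mu(v,v,v)=-2\sum_iv_i^3/\mu_i^3$. This cubic is nonsingular, which settles $H_{\rm aff}$.

For even $k$, pair the coordinates and use

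$$(\eta_1,\eta_2)=-(\mu_1\mu_2)^{-1}(\mu_2,\mu_1).$$

This is (8) with $m=k/2$, matching the affine lower bound.

For odd $k$, we check the hypothesis of Theorem 2(b) with $\delta=0$. We have $g_i=2\beta/\mu_i+\alpha_i$. If $(\Gamma_\mu,g)$ is degenerate, then either $g=0$, or $v_i^2=\lambda\mu_i^3g_i$ for some $\lambda\ne0$ and some $v$ with $g^\top v=0$. In both cases, for some choice of signs and complex square roots,

$$\sum_i\pm\sqrt{(2\beta+\alpha_i\mu_i)^3}=0.$$

If $\alpha=0$, this is impossible because $k$ is odd and $\beta\ne0$. If $\alpha_i\ne0$, it holds for only finitely many $\mu_i$ once the other coordinates are fixed. Theorems 1 and 2(b) therefore give the exponent $(k+1)/2$. $\square$

## 7. Related Work

The curvature atlas and the quadratic boundary are due to Rubacher (2026), following the Gaussian analysis of Kunde et al. (2025). That paper gives no lower bound on how the number of charts grows with accuracy. Head-count lower bounds for other targets appear in Amsel et al. (2024), Yu et al. (2025), Hsu (2026), and Rajaraman et al. (2026). Those works combine the outputs of separate softmaxes, whereas an atlas selects a key map inside one softmax. Sharon and Kuhnle (2026) use the Amari–Chentsov tensor to study the inefficiency of natural gradient descent.

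The tangent-chart rate $\epsilon^{-k/2}$ is classical, and it also governs polytope approximation of convex surfaces (Gruber, 1993). Lower bounds for convex pieces do not cover the curved routing regions allowed here. The closest estimate we know that does cover them is Gressman's (2019) theorem on Oberlin's affine curvature condition. For a well-curved $k$-dimensional graph in $\mathbb R^{2k}$, it bounds the measure inside a convex set by the cube root of that set's volume, which yields the exponent $k/3$. Inequality (6) concerns only neighborhoods of affine graphs, and gives $k/2$ when the deficiency is zero.

Several ingredients are borrowed. Controlling derivatives through bounded fiber counts is a standard method in tame geometry (Yomdin and Comte, 2004). The deficiency is a quadratic analogue of the shrunk subspaces of Fortin and Reutenauer (2004). The use of a complex singular locus in Lemma 2 is in the spirit of Birch (1962). The exact sets of our covariance charts are copies of the Siegel space of positive definite symplectic matrices (Siegel, 1943), and the solution of (9) is a matrix geometric mean (Bhatia, 2007).

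## 8. Discussion and Limitations

**Scope.** We count affine key maps, with the sufficient statistic as the query and routing determined by the class mean. We do not charge for computing the route or the bias. The lower bounds depend on this model: one head with nonlinear keys is already exact (Rubacher, 2026, Theorem 1). Unrestricted soft gating is also exact, using $k+1$ constant keys whose convex hull contains $\eta(K)$. We make no claim about what training finds.

**Remaining Gaps.** The constants in Theorem 2 are not explicit, and we do not know whether its logarithmic factor is needed. We do not claim that the deficiency determines the exponent of every family. For covariances in odd dimension, our arguments give the lower exponent $(p^2+1)/4$ and the upper exponent $p(p+1)/4$ for $H_{\rm aff}$. We also leave open whether positive definite, non-Fisher metrics can attain $p^2/4$ in even dimension.

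## 9. Conclusion

The metric entropy of the class means does not determine the size of a hard-routed atlas. For finite and count-valued families, the exponent $k$ can be lowered to $(k+1)/2$ with symmetric metrics and to $k/2$ with affine keys, and no further. For Gaussian covariances in even dimension, the optimal exponent is $p^2/4$, and no atlas of Fisher metrics attains it.
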